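\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{TMC: Nearly Optimal Two-Phase Matrix Completion\\ at Any Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Completing an $n\times n$ matrix of rank $r$ and coherence $\eta$ from uniform samples takes about $\eta rn$ entries. Two-phase schemes try to do better by drawing a smaller uniform sample and using it to choose a second batch of entries. They are known to help for well-conditioned matrices with decaying leverage scores. We determine how much they can help with neither assumption. For every fixed $r\ge2$, the minimax sample complexity of two-phase completion is of order
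\[
n\,\eta^{r/(r+1)}+n^{1-1/r}\,\eta^{1+1/r},
\]
up to a factor of $(\log n)^{1/(r+1)}$. The second phase thus saves a polynomial factor, but the exponents depend on the rank, and the polynomial saving disappears once $r\ge\log n$. The upper bound comes from an algorithm, TMC, that identifies subspaces of the column space exactly, by pairwise comparisons, far below the completion threshold. At rank two the comparisons can be replaced by convex programs. At higher ranks the guarantee is information-theoretic.
\end{abstract}

\section{Introduction}

In \emph{matrix completion}, one wishes to reconstruct a rank-$r$ matrix $M\in\R^{n\times n}$ after reading few of its entries. If $M=U\Sigma V^*$ is a skinny singular value decomposition, the \emph{leverage scores} of $M$ are
\[
\mu_i=\frac nr\|U[i,:]\|_2^2,\qquad \nu_j=\frac nr\|V[j,:]\|_2^2,\qquad i,j\in[1:n],
\]
and the largest of them is the \emph{coherence} of $M$. Here $[a:b]=\{a,\dots,b\}$. The symbols $\lesssim$ and $\gtrsim$ will hide universal constants.

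\emph{Uniform} matrix completion (UMC) reveals each entry independently with the same probability. For matrices of coherence at most $\eta$, order $\min\{n^2,\eta rn\log n\}$ uniform samples are necessary and sufficient, whatever the singular values \cite{CT,Har1,Yan}. No other design fixed in advance removes the factor $\eta$ \cite[Corollary 3]{Har2}. Sampling according to the leverage scores does remove it \cite{CBSW}, but these are rarely available.

Chen et al.\ \cite{CBSW} therefore proposed to sample in two phases, with a uniform first batch guiding the choice of a second. Eftekhari, Wakin, and Ward \cite{EWW} proved that such a scheme, $\mathrm{MC}^2$, beats UMC when $M$ is well-conditioned and its leverage scores decay. Their bound involves the fourth power of the condition number, and it gives no saving when all nonzero leverage scores are equal. UMC itself needs neither assumption. We therefore compare the two models on equal terms:
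\begin{quote}
\emph{If only the rank and a bound on the coherence are known, how many samples does the best two-phase scheme need?}
\end{quote}

\subsection{Our contributions}

Let $N(n,r,\eta)$ be this number, defined formally in Section~\ref{sec:review}. For all $r\ge2$ and $4\le\eta\le n/r$, we prove that
\begin{equation}\label{eq:main}
r\,\Phi\ \lesssim\ N(n,r,\eta)\ \lesssim\ r^4\,\Phi\,(\log n)^{\frac1{r+1}},
\qquad \Phi:=n\,\eta^{\frac r{r+1}}+n^{1-\frac1r}\,\eta^{1+\frac1r}.
\end{equation}
For example, let $\eta=\sqrt n$, so that UMC needs about $n^{3/2}$ samples at any fixed rank. Two phases need about $n^{4/3}$ samples at rank two, $n^{11/8}$ at rank three, and $n^{3/2-1/(2r+2)}$ at rank $r$. When $r\ge\log n$, the lower bound is of order $\eta rn$, and a second phase saves at most a logarithmic factor over UMC.

We also find the tradeoff between the two phases. Fix $r$, and suppose that Phase 1 draws $\alpha\cdot\eta rn$ samples with $\alpha\ll1$. If $\alpha\ll(\eta/n)^{1/r}$, then Phase 2 needs order $\eta n$ samples in the worst case, as if Phase 1 had not taken place. Above this threshold the cost of Phase 2 drops to $n\min\{\eta,\alpha^{-r}\}$, up to a logarithm.

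The main tool is Lemma~\ref{lem:tour}. It shows that a subspace containing most columns of a matrix can be identified exactly from very sparse samples, with no incoherence, genericity, or conditioning assumption.

\paragraph{Organization}
Section~\ref{sec:review} fixes the model and recalls the facts we use. Section~\ref{sec:alg} presents the algorithm, followed by the guarantees and their proofs. Section~\ref{sec:related} discusses related work.

\section{Two-Phase Matrix Completion: A Brief Review}\label{sec:review}

Throughout, $r\ge2$ and $4\le\eta\le n/r$. Let $\mathcal M$ be the set of real $n\times n$ matrices of rank $r$ and coherence at most $\eta$. A \emph{two-phase scheme} knows $n,r,\eta$ and proceeds as follows. In Phase 1 it observes $M$ on a set $\Omega_1$ that contains each position independently with probability $p$. In Phase 2 it chooses any set $\Omega_2$ on the basis of these observations, and observes $M$ there. It then outputs $\widehat M$. Its rules are measurable and may be randomized.

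A scheme is \emph{successful with budget} $(p,m)$ if, for every $M\in\mathcal M$, we have $\Prob(\widehat M=M)\ge2/3$ and $\E|\Omega_2|\le m$. We let $N(n,r,\eta)$ be the infimum of $pn^2+m$ over successful schemes. It is convenient to set
\begin{equation}
s:=\frac n{\eta r}\ge1,\qquad \alpha:=ps,\qquad\text{so that}\quad pn^2=\alpha\cdot\eta rn.
\end{equation}
A unit vector $x$ in the column space of $M\in\mathcal M$ satisfies $x[i]^2\le\|U[i,:]\|_2^2\le1/s$, and likewise for the row space. Hence
\begin{equation}\label{eq:support}
\text{every nonzero vector in the column or row space of $M$ has at least $s$ nonzero entries.}
\end{equation}
This is the only consequence of the coherence bound that our algorithm uses. Its last step is the classical skeleton formula; see for instance \cite{HH}.

\begin{prop}[Skeleton completion]\label{prop:cur}
If the rows indexed by $\mathcal I$ span the row space of $M$ and the columns indexed by $\mathcal J$ span its column space, then $M=M[:,\mathcal J]\,M[\mathcal I,\mathcal J]^\dagger\,M[\mathcal I,:]$.
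\end{prop}

The next result lets us take union bounds over subspaces. The \emph{zero pattern} of a list of polynomials at a point records which of them vanish there.

\begin{prop}[Zero patterns \cite{RBG}]\label{prop:zero}
A list of $L$ real polynomials of degree at most $k$ in $v$ variables has at most $\binom{Lk+v}{v}\le(Lk+1)^v$ zero patterns.
\end{prop}

We use the Chernoff bounds in the following form. If $Z$ is a sum of independent indicators, then
\begin{equation}\label{eq:chernoff}
\Prob(Z\le \E Z/2)\le e^{-\E Z/8},\qquad \Prob(Z\ge x)\le e^{-x/4}\quad\text{for }x\ge4\,\E Z.
\end{equation}
We also use Harris's inequality \cite{Harris}: increasing events $E,E'$ of a random set with independent elements satisfy $\Prob(E\cap E')\ge\Prob(E)\Prob(E')$.

\section{TMC: A Two-Phase Algorithm Based on Tournaments}\label{sec:alg}

By Proposition~\ref{prop:cur}, Phase 1 only has to point to spanning sets of columns and rows. This is difficult when almost all columns lie in a proper subspace $G$ of the column space. If $M$ is ill-conditioned, the few remaining columns cannot be recognized by their norms. We will instead learn $G$ exactly and look for columns whose samples contradict it.

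Write $c_j=M[:,j]$. For $I\subseteq[1:n]$, let $x[I]$ be the restriction of a vector $x$ to $I$, and let $G[I]=\{x[I]:x\in G\}$. Set
\[
p_0:=\frac p{2r},\qquad \epsilon:=\frac{p_0s}{6r}=\frac{\alpha}{12r^2},\qquad \Lambda:=\frac{C_0r^5\log n}{p_0},
\]
where $C_0\ge2^{14}$ is a sufficiently large universal constant. A \emph{batch} is a uniform sample of entries at rate $p_0$. Within a batch, $I_j$ denotes the set of rows observed in column $j$. We can extract $2r$ independent batches from $\Omega_1$: thin it to the rate $1-(1-p_0)^{2r}\le p$, and assign each remaining entry to a nonempty set of batches with the appropriate conditional law.

The \emph{tournament in dimension $k$} on a batch compares all $k$-dimensional subspaces of $\R^n$ in pairs. In the match between $G$ and $G'$, column $j$ \emph{votes against} $G'$ if
\begin{equation}\label{eq:vote}
\dim\,(G+G')[I_j]>k\qquad\text{and}\qquad c_j[I_j]\notin G'[I_j].
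\end{equation}
Votes against $G$ are defined symmetrically. A \emph{winner} is a subspace that receives strictly fewer votes against it than its opponent does, in each of its matches. There is at most one winner, and for $k=0$ it is $\{0\}$. The first condition in \eqref{eq:vote} admits only columns whose sampling pattern distinguishes the two candidates. Without it, a few easily detected outliers could outvote a large majority whose evidence is rarely sampled.

The resulting algorithm, tournament matrix completion (TMC), is given in Figure~\ref{fig:alg}.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Input:} Rank $r$, coherence bound $\eta$, Phase 1 rate $p$, failure level $\tau\in(0,1/3]$, and entrywise access to $M$.

\smallskip
\textbf{Output:} Estimate $\widehat M$.

\smallskip
\textbf{Body:} Set $\Gamma=C_0r^4(17/\epsilon)^r\log n$ and $K=\lceil8\Gamma\log(6r/\tau)\rceil$.
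\begin{enumerate}
\item \textbf{(Phase 1)} Observe each entry with probability $p$. Form $r$ pairs of batches, all independent.
\item \textbf{(Select columns)} Start with $\mathcal J=\emptyset$. For each pair of batches and each $k\in[0:r-1]$:
\begin{enumerate}
\item On the first batch, find the winner $G$ of the tournament in dimension $k$. If there is none, skip (b) and (c).
\item On the second batch, \emph{flag} each column $j$ with $\dim G[I_j]=k$ and $c_j[I_j]\notin G[I_j]$.
\item If any column is flagged, add to $\mathcal J$ the results of $K$ independent uniform draws from the flagged columns.
\end{enumerate}
\item \textbf{(Select rows)} Apply Step 2 to the transposed batches to obtain $\mathcal I$.
\item \textbf{(Phase 2)} Observe the rows $\mathcal I$ and the columns $\mathcal J$ in full.
\item \textbf{(Completion)} Return $\widehat M=M[:,\mathcal J]\,M[\mathcal I,\mathcal J]^\dagger\,M[\mathcal I,:]$.
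\end{enumerate}
\end{minipage}}
\caption{TMC. Steps 2 and 3 use only the Phase 1 samples.}\label{fig:alg}
\end{figure}

\subsection{Theoretical guarantees}

All proofs are in Section~\ref{sec:proofs}. Let $I\subseteq[1:n]$ contain each index independently with probability $p_0$. For a subspace $G\subseteq\R^n$, define
\[
q(G):=\Prob(\dim G[I]=\dim G),\qquad b(G):=|\{j:c_j\notin G\}|.
\]
For $G\ne\{0\}$, let $B(G)$ be the minimum of $|\{j:c_j\in G\setminus G_0\}|$ over proper subspaces $G_0$ of $G$. We call $G$ \emph{dominant} if
\begin{equation}\label{eq:dominant}
B(G)\ \ge\ 16\,b(G)+\Lambda/q(G).
\end{equation}
In words, every direction of $G$ is used by many more columns than lie outside $G$, and by enough columns to be visible in a batch.

\begin{lem}[Identifying a dominant subspace]\label{lem:tour}
Let $M$ be any $n\times n$ matrix, and let $G$ be a dominant subspace of dimension $k\in[1:r-1]$. Then $G$ wins the tournament in dimension $k$ with probability at least $1-n^{-12}$.
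\end{lem}

Every hyperplane of the column space contains a dominant or zero subspace whose flagged columns fall outside that hyperplane reasonably often. Making this precise gives the recovery guarantee.

\begin{thm}[Main result]\label{thm:upper}
Let $M\in\mathcal M$, $\tau\in(0,1/3]$, and $0<\alpha\le1$. Suppose that
\[
Q:=\left(\frac{C_1r^2}{\alpha}\right)^{r}\log\frac1\tau\ \le\ s,
\]
where $C_1$ is a universal constant. Then TMC observes at most $Qn\log n$ entries in Phase 2, and $\widehat M=M$ with probability at least $1-\tau-n^{-10}$.
\end{thm}

The exponent $r$ is the right one, both in the hypothesis and in the conclusion.

\begin{thm}[Lower bound]\label{thm:lower}
Let $h$ be an integer with $2\le h\le\eta r/4$, and suppose that
\begin{equation}\label{eq:lowerhyp}
\min\{2s,h\}\cdot(12\alpha)^r\le\tfrac1{10}.
\end{equation}
Then every scheme that is successful with budget $(p,m)$ has $m\ge hn/100$.
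\end{thm}

\begin{cor}[Sample complexity]\label{cor:main}
The bounds \eqref{eq:main} hold.
\end{cor}

We add three remarks.
\begin{itemize}
\item Fix $r$ and let $\alpha\le1/60$. If $s\alpha^r$ is below a small constant, Theorem~\ref{thm:lower} with $h=\lfloor\eta r/4\rfloor$ shows that Phase 2 needs order $\eta n$ samples. That many suffice with no Phase 1 at all (Section~\ref{sec:corproof}). If $s\alpha^r$ is above a large constant, the two theorems place the optimal size of Phase 2 between $n\min\{\eta,\alpha^{-r}\}$ and $n\min\{\eta,\alpha^{-r}\log n\}$, up to constants depending on $r$.

\item The two terms of $\Phi$ have a common source. Suppose that all but $s$ columns lie in an $(r-1)$-dimensional subspace supported on about $s$ rows. A column can be tested against this subspace only if it receives $r$ samples in those rows, which has probability about $\alpha^r$. Some exceptional column must be testable, so we need $s\alpha^r\gtrsim1$. This gives the second term. Moreover, the subspace has about $s$ parameters and cannot be learned from fewer than $s\alpha^{-r}$ columns. With that many nonzero columns, Phase 2 must read about $\alpha^{-r}$ of them to find an exceptional one. Balancing $n\alpha^{-r}$ against $\alpha\eta n$ gives the first term.

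\item Our results concern exact recovery from noiseless entries, and the matrices behind Theorem~\ref{thm:lower} are ill-conditioned. The winner of a tournament can be found by quantifier elimination over the reals, but we do not know an efficient method for $r\ge3$. For $r=2$ there is a convex one.
\end{itemize}

\begin{prop}[Rank two]\label{prop:two}
For $r=2$, Lemma~\ref{lem:tour} and Theorem~\ref{thm:upper} remain true when each tournament in dimension one is replaced by a procedure that solves one linear program and one semidefinite program, both of polynomial size.
\end{prop}

\subsection{Proofs}\label{sec:proofs}

We begin with an estimate that is used twice. For subspaces $G\subseteq W\subseteq\R^n$, let $d(G,W)$ be the smallest size of a set $D\subseteq[1:n]$ such that $W[D^c]=G[D^c]$.

\begin{lem}\label{lem:step}
If $G\subseteq W$ and $\dim G=k\le r-1$, then
\[
\Prob(\dim W[I]>k)\ \ge\ \frac{q(G)}{6r}\,\min\{1,\,p_0\,d(G,W)\}.
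\]
\end{lem}

\begin{proof}
Write $d=d(G,W)$. Let $I=I'\cup I''$, where $I'$ and $I''$ are independent, $I'$ has rate $(1-1/r)p_0$, and $I''$ has rate at least $p_0/r$. The set $I'$ has the law of $I$ with each element kept with probability $1-1/r$. The event $\dim G[I]=k$ is witnessed by $k$ indices, so
\[
\Prob(\dim G[I']=k)\ge(1-1/r)^kq(G)\ge q(G)/e.
\]
On this event, choose $I_0\subseteq I'$ with $|I_0|=\dim G[I_0]=k$, and let $W_0=\{w\in W:w[I_0]=0\}$. Then $W=G\oplus W_0$. The union $D$ of the supports of the vectors in $W_0$ thus satisfies $W[D^c]=G[D^c]$, so $|D|\ge d$.

If $I''$ meets $D$, then some $w\in W_0$ has $w[I]\ne0$. No nonzero vector of $G$ vanishes on $I_0$, so $w[I]\notin G[I]$ and $\dim W[I]>k$. Finally, $I''$ meets $D$ with probability at least $1-e^{-p_0d/r}\ge(1-1/e)\min\{1,p_0d\}/r$, and $(1-1/e)/e\ge1/6$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:tour}}

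\begin{proof}
Write $B=B(G)$, $b=b(G)$, and $d_0=\lceil1/p_0\rceil$. For an opponent $G'\ne G$, set
\[
W=G+G',\qquad d=d(G,W)\ge1,\qquad \ell=\min\{d,d_0\}.
\]
We call $\ell$ the \emph{level} of $G'$. We will show that both the expected margin of $G$ over $G'$ and the logarithm of the number of essentially different opponents scale with $\ell$.

\medskip\noindent\emph{Step 1: Restricting to few rows.}
We construct sets $T\subseteq A\subseteq[1:n]$, depending on $G'$, such that
\begin{align}
\dim W[J]&\le\dim W[(J\cap A)\cup T]\quad\text{for all }J\subseteq[1:n],\label{eq:win1}\\
\Prob(\dim W[I\cap A]>k)&\ge\rho/2,\qquad\text{where }\rho:=\Prob(\dim W[(I\cap A)\cup T]>k).\label{eq:win2}
\end{align}
If $d\le d_0$, take $A=[1:n]$ and $T=\emptyset$.

Suppose that $d>d_0$. Identify each index $i$ with the functional $w\mapsto w[i]$ on $W$, so that $\dim W[J]$ is the dimension of the span of $J$. Let $L=4rd_0$. For $l=1,\dots,L$, let $T_l$ be a maximal linearly independent subset (possibly empty) of the indices not in $T_1,\dots,T_{l-1}$. Put $A=T_1\cup\dots\cup T_L$ and $T=T_L$. Since $\dim W\le2k$, we have $|A|\le8r^2d_0$. Every index outside $A$ lies in the span of $T$, which gives \eqref{eq:win1}.

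The span of each $T_l$ contains $T$. Reveal $I\cap T_1,I\cap T_2,\dots$ in order. As long as the sampled indices do not span $T$, the next layer contains an index outside their span, and that index is sampled with probability $p_0$. The dimension of the span can increase at most $2k$ times. So the probability that $I\cap A$ fails to span $T$ is at most
\[
\Prob\big(\mathrm{Bin}(L,p_0)<2k\big)\le\frac{4}{Lp_0}\le\frac12,
\]
by Chebyshev's inequality and $Lp_0\ge4r$. The event that $I\cap A$ spans $T$ and the event defining $\rho$ are both increasing, and together they imply $\dim W[I\cap A]>k$. Harris's inequality gives \eqref{eq:win2}.

In both cases, \eqref{eq:win1}, Lemma~\ref{lem:step}, and $p_0d_0\le2$ give $\rho\ge q(G)p_0\ell/(12r)$. By \eqref{eq:dominant},
\begin{equation}\label{eq:margin}
B\rho\ \ge\ \tfrac1{12}C_0r^4\ell\log n.
\end{equation}

\medskip\noindent\emph{Step 2: A single match.}
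Define
\begin{align*}
Z^-&=\big|\{j:\ \dim W[I_j\cap A]>k,\ \ c_j[I_j\cap A]\notin G'[I_j\cap A]\}\big|,\\
Z^+&=\big|\{j:\ \dim W[(I_j\cap A)\cup T]>k,\ \ c_j\notin G\}\big|.
\end{align*}
Both conditions in \eqref{eq:vote} are preserved when $I_j$ grows, so at least $Z^-$ columns vote against $G'$. By \eqref{eq:win1}, at most $Z^+$ columns vote against $G$. Each of $Z^\pm$ is a sum of independent indicators, and $\E Z^+=b\rho\le B\rho/16$.

Let $J$ be any set with $\dim W[J]>k$. Then $G[J]\not\subseteq G'[J]$, since otherwise $W[J]=G'[J]$. Hence $\{x\in G:x[J]\in G'[J]\}$ is a proper subspace of $G$, and at least $B$ columns satisfy $c_j[J]\notin G'[J]$. Every $I_j$ has the law of $I$, so averaging over $J=I\cap A$ and using \eqref{eq:win2} gives $\E Z^-\ge B\rho/2$. Comparing both counts with $B\rho/4$, we obtain from \eqref{eq:chernoff} and \eqref{eq:margin} that
\begin{equation}\label{eq:onematch}
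\Prob(Z^-\le Z^+)\le2e^{-B\rho/16}\le2n^{-80r^4\ell}.
\end{equation}

\medskip\noindent\emph{Step 3: All matches.}
We count the distinct pairs $(Z^-,Z^+)$, viewed as functions of $(I_1,\dots,I_n)$, that arise at level $\ell$. Fix a basis matrix $X\in\R^{n\times k}$ of $G$, and let $X'$ be one of $G'$. The pair is determined by $A$, $T$, and the zero pattern of the minors of order at most $2k$ in the rows $A$ of the matrix $[X\ X'\ M]$. There are at most $(3n^2+1)^{2k}\le n^{8k}$ such minors, each of degree at most $k$ in $X'$. If $X'[A,:]$ depends linearly on $v$ parameters, Proposition~\ref{prop:zero} allows at most $n^{8rv}$ patterns.

If $d\le d_0$, there is a set $D$ of $\ell$ rows with $G'[D^c]\subseteq G[D^c]$. Then $X'=XF+E$, where $F\in\R^{k\times k}$ and $E$ vanishes outside the rows $D$. Here $v\le2r^2\ell$, and there are at most $n^\ell$ choices of $D$. This gives at most $n^{17r^3\ell}$ pairs.

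If $d>d_0$, then $\ell=d_0$ and $v=k|A|\le8r^3\ell$. There are at most $(2n+1)^{8r^2\ell}\le n^{4r^4\ell}$ choices of $(A,T)$. This gives at most $n^{68r^4\ell}$ pairs.

Level $\ell$ therefore contributes at most $n^{70r^4\ell}$ pairs. By \eqref{eq:onematch}, $G$ fails to win with probability at most $\sum_{\ell\ge1}2n^{-10r^4\ell}\le n^{-12}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Phase 2 observes at most $2r^2Kn$ entries. Recall that $\epsilon=\alpha/(12r^2)$. If $C_1$ is large enough, then $2r^2K\le Q\log n$, and the hypothesis $Q\le s$ implies
\begin{equation}\label{eq:enough}
s\epsilon^r\ge8\log(6r/\tau).
\end{equation}

Let $\mathcal C$ be the column space of $M$. If $G\subset W\subseteq\mathcal C$ and $\dim W=\dim G+1$, then $d(G,W)\ge s$. Indeed, $W[D^c]=G[D^c]$ forces $W$ to contain a nonzero vector supported on $D$, and \eqref{eq:support} applies. Since $p_0s\le1$, Lemma~\ref{lem:step} gives the first inequality in
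\begin{equation}\label{eq:qstep}
\epsilon\,q(G)\le q(W)\le q(G).
\end{equation}
The second holds because a restriction that is injective on $W$ is injective on $G$.

Fix a subspace $H\subset\mathcal C$ of dimension $r-1$. We claim that one pair of batches adds to $\mathcal J$ a column outside $H$, except with probability $\tau/(2r)+n^{-12}$. If $\phi$ is a functional on $\mathcal C$ with kernel $H$, then $(\phi(c_j))_j$ is a nonzero vector in the row space of $M$. Thus $b(H)\ge s$ by \eqref{eq:support}.

\medskip\noindent\emph{Step 1: A subspace of $H$ that can be learned.}
Start from $H_{r-1}=H$. If $H_l$ is nonzero and not dominant, then it has a subspace $H_{l-1}$ of dimension $l-1$ with
\[
b(H_{l-1})\le17\,b(H_l)+\Lambda/q(H_l)\le17\,b(H_l)+\Lambda/q(H).
\]
Continue until a dominant or zero subspace $G=H_k$ is reached. Then
\begin{equation}\label{eq:bG}
b(G)\le17^r\big(b(H)+\Lambda/q(H)\big).
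\end{equation}
The subspace $G$ depends only on $M$ and $H$. By Lemma~\ref{lem:tour}, it wins the tournament in dimension $k$ except with probability $n^{-12}$.

\medskip\noindent\emph{Step 2: The columns flagged by $G$.}
On the second batch, $G$ flags the columns independently. A column in $G$ is never flagged, and a column $c_j\notin G$ is flagged with probability $q(G+\R c_j)$. Let $f_1$ and $f_0$ be the expected numbers of flagged columns outside and inside $H$. By \eqref{eq:qstep} and $q(\{0\})=1$,
\begin{equation}\label{eq:f1}
f_1\ \ge\ b(H)\,\epsilon\,q(G)\ \ge\ s\,\epsilon^{k+1}\ \ge\ s\,\epsilon^r.
\end{equation}
If $k=r-1$, then $f_0=0$. Otherwise, let $c_j\in H\setminus G$. The subspace $G+\R c_j$ has codimension $r-k-2$ in $H$, so \eqref{eq:qstep} gives
\[
q(G+\R c_j)\le\min\big\{q(G),\ \epsilon^{-(r-k-2)}q(H)\big\}.
\]
Together with \eqref{eq:bG}, this yields
\[
f_0\le17^r\big(b(H)\,q(G)+\Lambda\,\epsilon^{-(r-k-2)}\big).
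\]
Divide the two terms by the first and second lower bounds in \eqref{eq:f1}, respectively. The dimension $k$ cancels. Since $\Lambda/s=C_0r^4\log n/(6\epsilon)$, we find in all cases that
\begin{equation}\label{eq:ratio}
\frac{f_0+f_1}{f_1}\ \le\ 1+17^r\Big(\frac1\epsilon+\frac\Lambda s\,\epsilon^{-(r-1)}\Big)\ \le\ \Gamma.
\end{equation}
By \eqref{eq:chernoff} and \eqref{eq:ratio}, at least $f_1/2$ columns outside $H$ and at most $4\Gamma f_1$ columns in all are flagged, except with probability $2e^{-f_1/8}$. This probability is at most $\tau/(3r)$ by \eqref{eq:enough} and \eqref{eq:f1}. When both counts are as stated, all $K$ draws land in $H$ with probability at most $e^{-K/(8\Gamma)}\le\tau/(6r)$. The claim follows.

\medskip\noindent\emph{Step 3: Spanning.}
Consider the $r$ pairs of batches in order. If the columns selected so far do not span $\mathcal C$, apply the claim to some $H$ that contains them. This is legitimate because $H$ depends only on earlier pairs. The dimension of the span then increases with each pair until it reaches $r$, except with total probability $\tau/2+rn^{-12}$. The same holds for the rows. A union bound and Proposition~\ref{prop:cur} finish the proof.
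\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We draw $M$ at random from $\mathcal M$, hiding one parameter in a few entries that Phase 1 cannot locate.

\medskip\noindent\emph{Step 1: The matrices.}
Let $a=\lfloor s\rfloor+1$, so that $s<a\le2s$ and $pa\le2\alpha$. Note that $ra\le n/2$ and $ha\le n/2$. Fix disjoint sets of rows $R_1,\dots,R_r$ and disjoint sets of columns $S_1,\dots,S_h,T_2,\dots,T_{r-1}$, all of size $a$. Put $T_1=S_1\cup\dots\cup S_h$, $R=\bigcup_lR_l$, and $T=\bigcup_lT_l$.

Let $X,Y\in\R^{n\times(r-1)}$ be obtained from the matrices of indicator vectors
\[
[\one_{R_1}\ \cdots\ \one_{R_{r-1}}]\qquad\text{and}\qquad[\one_{T_1}\ \cdots\ \one_{T_{r-1}}]
\]
by adding independent variables, uniform on $[-\omega,\omega]$, to all entries in the rows indexed by $R$ and by $T$, respectively. Independently and uniformly, draw $S\in\{S_1,\dots,S_h\}$, $i_0\in[1:n]\setminus R$, and $\theta\in[0,1]$. Set
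\[
M_{\delta,\theta}=XY^*+\delta\,(\one_{R_r}+\theta e_{i_0})\,\one_S^*.
\]
When $\omega=0$, each of $[X\ \ \one_{R_r}+\theta e_{i_0}]$ and $[Y\ \ \one_S]$ has rank $r$. Its range has an orthonormal basis of disjointly supported vectors whose squared entries are at most $1/a<1/s$. By continuity and compactness, we may fix $\omega>0$ such that $M_{\delta,\theta}\in\mathcal M$ for all outcomes and all $\delta>0$. We run the scheme on this matrix.

The parameter $\theta$ affects only the entries in $\Delta=\{i_0\}\times S$. Fix all other randomness. If $\Omega_1$ misses $\Delta$, then $\Omega_2$ does not depend on $\theta$. It equals the set $\Omega_2^\delta$ that the scheme chooses on input $M_{\delta,0}$. If this set also misses $\Delta$, the output is correct for at most one value of $\theta$. Now \eqref{eq:lowerhyp} implies $\alpha\le1/12$, so $\Omega_1$ meets $\Delta$ with probability at most $pa\le1/6$. Also $\Prob(|\Omega_2|>10m)\le1/10$. Therefore
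\begin{equation}\label{eq:lb1}
\tfrac23\le\tfrac16+\tfrac1{10}+\Prob(\mathcal E_\delta),\qquad
\mathcal E_\delta:=\{|\Omega_2^\delta|\le10m,\ \Omega_2^\delta\cap\Delta\ne\emptyset\}.
\end{equation}
Define $\Omega_2^0$ and $\mathcal E_0$ in the same way from the input $XY^*$, letting the scheme choose $\emptyset$ wherever its rule is undefined. The set $\Omega_2^0$ is independent of $\Delta$, and $\Delta$ is uniform among at least $hn/2$ disjoint sets. Hence
\begin{equation}\label{eq:lb2}
\Prob(\mathcal E_0)\le\frac{20m}{hn}.
\end{equation}

\medskip\noindent\emph{Step 2: Letting $\delta\to0$.}
View $\Omega_1\cap(R\times T)$ as a bipartite graph. Each vertex carries a vector in $\R^{r-1}$, namely its row of $X$ or $Y$. At $\delta=0$, each edge reveals the inner product of the vectors at its ends. The \emph{core} is what remains after repeatedly deleting a vertex of degree at most $r-1$.

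Fix $\Omega_1$, $i_0$, and $S$, and suppose that $S$ is disjoint from the core. Condition on the vectors of the core vertices, and reinsert the other vertices in the reverse order of deletion. Each new vertex has at most $r-1$ neighbors already present, and their vectors are almost surely linearly independent. Its own vector has a density. Hence the values on its new edges have a density conditionally on all earlier vectors. By induction, at $\delta=0$ the values on all edges outside the core have a joint conditional density.

Passing from $XY^*$ to $M_{\delta,0}$ translates this vector of values by $\delta$ times a fixed vector, and changes no other observation. Translation is continuous in $L^1$. So the total variation distance between the two conditional laws of the Phase 1 data tends to zero with $\delta$. By dominated convergence,
\begin{equation}\label{eq:lb3}
\limsup_{\delta\to0}\Prob(\mathcal E_\delta)\le\Prob(\mathcal E_0)+\Prob(S\text{ meets the core}).
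\end{equation}

\medskip\noindent\emph{Step 3: The core.}
If $S$ meets the core, some column of $S$ has at least $r$ samples in $R$. This has probability at most
\[
a\binom{ra}{r}p^r\le a(eap)^r\le2s(12\alpha)^r.
\]
A nonempty core also has minimum degree at least $r\ge2$. It then contains a cycle through $g\ge2$ rows and $g$ columns, in which each column has $r-2$ further samples in $R$. The expected number of such configurations is at most $\lambda^g$, where
\[
\lambda=|R|\,|T|\binom{|R|}{r-2}p^r\le\frac{r|T|}{a}\,(eap)^r\le\frac{hr^2}{2}\,(2e\alpha)^r\le h(12\alpha)^r.
\]
Here we used $|T|=(h+r-2)a\le hra/2$. If $\lambda\le1/10$, the core is nonempty with probability at most $\sum_{g\ge2}\lambda^g\le1/10$.

Whichever term attains the minimum in \eqref{eq:lowerhyp}, $S$ meets the core with probability at most $1/10$. Combining \eqref{eq:lb1}--\eqref{eq:lb3} gives $20m/(hn)\ge3/10$, and so $m\ge hn/100$.
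\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:main}}\label{sec:corproof}

\begin{proof}
Consider a successful scheme and an integer $2\le h\le\eta r/4$. By Theorem~\ref{thm:lower}, either $m\ge hn/100$ or \eqref{eq:lowerhyp} fails. Since $pn^2=\alpha\eta rn$,
\[
pn^2+m\ \gtrsim\ \min\big\{hn,\ \ \eta rn\cdot\min\{s,h\}^{-1/r}\big\}.
\]
With $h=\lfloor\eta r/4\rfloor$, the right side is $\gtrsim\eta rn\,s^{-1/r}\ge r\,n^{1-1/r}\eta^{1+1/r}$. With $h=\max\{2,\lfloor r\eta^{r/(r+1)}/4\rfloor\}$, it is $\gtrsim rn\,\eta^{r/(r+1)}$. This proves the lower bound.

For the upper bound, set
\[
\psi=(2/s)^{1/r}+\big((\log n)/\eta\big)^{1/(r+1)},\qquad\text{so that}\quad \eta n\psi\lesssim\Phi\,(\log n)^{1/(r+1)}.
\]
If $C_1r^2\psi\le1$, apply Theorem~\ref{thm:upper} with $\alpha=C_1r^2\psi$ and $\tau=1/4$. Its hypothesis holds because $Q\le2\psi^{-r}\le s$. Phase 1 costs $C_1r^3\eta n\psi$, and Phase 2 costs at most $2\psi^{-r}n\log n\le2\eta n\psi$.

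If $C_1r^2\psi>1$, skip Phase 1 and read $\lceil6\eta r^2\rceil$ independent uniform columns and as many rows. By \eqref{eq:support}, a uniform column lies outside a given proper subspace of $\mathcal C$ with probability at least $s/n=1/(\eta r)$. The expected number of draws needed to span $\mathcal C$ is thus at most $\eta r^2$, and the same holds for rows. By Markov's inequality and Proposition~\ref{prop:cur}, this scheme is successful. Its cost is $\lesssim\eta r^2n\lesssim r^4\eta n\psi$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:two}}

\begin{proof}
The proof of Theorem~\ref{thm:upper} uses the tournament only through Lemma~\ref{lem:tour}. It therefore suffices to recover a dominant line $G=\R u$ from one batch. Let $P$ be the support of $u$, let $t=|P|$, and let $B=B(G)$, which is the number of nonzero columns in $G$. Since $q(G)\le\min\{1,p_0t\}$, dominance gives
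\begin{equation}\label{eq:two}
b(G)\le B/16,\qquad Bp_0\min\{1,p_0t\}\ge C_0\log n.
\end{equation}
Extract from the batch two independent samples of rate $p_0/2$. For $C_0$ large enough, the concentration statements below hold together with probability at least $1-n^{-12}$.

In the first sample, count the nonzero values in each row. With $\zeta=Bp_0/2$, the expected count lies in $[\zeta,17\zeta/16]$ on $P$ and is at most $\zeta/16$ elsewhere. By the Chernoff bound and \eqref{eq:two}, the counts lie in $(3\zeta/4,3\zeta/2)$ on $P$ and are below $\zeta/4$ elsewhere. So $P$ is the set of rows whose count exceeds half the largest count. If $t=1$, we are done.

Otherwise, in each column of the second sample, pair up the observed rows of $P$ uniformly at random, leaving at most one unpaired. Let $L_1$ and $L_0$ be the Laplacians of the multigraphs on $P$ formed by the pairs from the nonzero columns in $G$ and from the columns outside $G$, respectively. The columns contribute independent positive semidefinite matrices of norm at most $2$. By symmetry, each has expectation $\gamma$ times the projector onto $\one^\perp$, where
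\[
\gamma=\frac{2\,\E\lfloor\mathrm{Bin}(t,p_0/2)/2\rfloor}{t-1}\gtrsim p_0\min\{1,p_0t\}.
\]
For such sums, the bounds \eqref{eq:chernoff} hold for the extreme eigenvalues on $\one^\perp$, with the exponents halved and an extra factor $t$ \cite[Theorem 1.1]{Tropp}. By \eqref{eq:two}, we get $L_1\succeq B\gamma/2$ and $L_0\preceq B\gamma/4$ on $\one^\perp$. Thus $L_1-L_0$ is positive definite on $\one^\perp$.

Discard the pairs that contain a zero value. Label each remaining pair $\{i,i'\}$, taken from column $j$, by $y=M[i,j]/M[i',j]$. Every pair counted in $L_1$ remains, and its label is $u[i]/u[i']$. Solve
\[
\min_{z\in\R^P}\ \sum\big|z[i]-z[i']-\log|y|\big|
\qquad\text{and}\qquad
\max_{Z\succeq0,\ \mathrm{diag}(Z)=\one}\ \sum\mathrm{sign}(y)\,Z[i,i'],
\]
where the sums run over the labeled pairs.

In the first program, moving from $z=\log|u[P]|$ to $z+v$ raises the objective by at least $\int\one_{\{v>x\}}^*(L_1-L_0)\one_{\{v>x\}}\,dx$, by the triangle inequality. This is positive unless $v$ is constant, so the program determines $|u|$ up to scale. For the second program, conjugating $Z$ by the signs of $u$ lets us assume that $u>0$ on $P$. The objective at $\one\one^*$ then exceeds that at $Z$ by at least $\frac12\langle L_1-L_0,Z\rangle$. This is positive unless $Z=\one\one^*$, so the program determines the signs of $u$ up to a global sign. Together they determine $G$.
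\end{proof}

\section{Related Work}\label{sec:related}

The two-phase model is due to \cite{CBSW}, and the closest analysis of it is \cite{EWW}. Both estimate leverage scores and then minimize the nuclear norm. We allow any Phase 2 design and any decoder, so Theorem~\ref{thm:lower} applies to their algorithms as well. Optimal rates without adaptivity were obtained recently in \cite{Har1,Har2,Yan}.

With many rounds of adaptivity, $O(\eta rn\log r)$ samples suffice under a coherence bound on one side only \cite{KS,BZ}. Under \eqref{eq:support}, the sequential algorithm of \cite{RP} needs $O(rn+\eta^2r^3)$ samples. Even two rounds are cheap if the first may be designed freely. Indeed, $O(\eta r\log r)$ random rows and columns are likely to meet in a submatrix of rank $r$ \cite{HH}. Reading that submatrix, and then $r$ rows and $r$ columns, costs $O(\eta^2r^2\log^2r+rn)$. The exponents in \eqref{eq:main} are therefore the price of a uniform first phase, as when the initial data have been collected passively.

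Several of our ingredients are borrowed. Testing a partially observed column against a subspace is the basic step of \cite{KS}, where the subspace is spanned by columns already read in full. Recovery of a subspace from incomplete data with outlying columns is studied under incoherence in \cite{CXCS}. Identifiability of a generic $k$-dimensional subspace from $k+1$ entries per column is studied in \cite{PBN}. Selection by pairwise tests is classical in density estimation \cite{DL}. The layers $T_l$ in the proof of Lemma~\ref{lem:tour} are a linear-algebraic version of the sparse certificates of \cite{NI}, and zero patterns are used for uniform completion in \cite{Yan}. Our lower bound combines the missed-row argument of \cite{CT,KS} with the core of the observation graph, whose relevance to completability is known from \cite{KTT}. The semidefinite program in Proposition~\ref{prop:two} is the standard relaxation for sign synchronization \cite{ABBS}.

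\begin{thebibliography}{99}
\small
\bibitem{ABBS} E.~Abbe, A.~S. Bandeira, A.~Bracher, and A.~Singer. Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery. \emph{IEEE Trans. Netw. Sci. Eng.}, 1, 2014.
\bibitem{BZ} M.-F. Balcan and H.~Zhang. Noise-tolerant life-long matrix completion via adaptive sampling. arXiv:1612.00100, 2016.
\bibitem{CT} E.~J. Cand\`es and T.~Tao. The power of convex relaxation: Near-optimal matrix completion. \emph{IEEE Trans. Inform. Theory}, 56, 2010.
\bibitem{CBSW} Y.~Chen, S.~Bhojanapalli, S.~Sanghavi, and R.~Ward. Completing any low-rank matrix, provably. \emph{J. Mach. Learn. Res.}, 16, 2015.
\bibitem{CXCS} Y.~Chen, H.~Xu, C.~Caramanis, and S.~Sanghavi. Matrix completion with column manipulation: Near-optimal sample-robustness-rank tradeoffs. arXiv:1102.2254, 2011.
\bibitem{DL} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
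\bibitem{EWW} A.~Eftekhari, M.~B. Wakin, and R.~A. Ward. $\mathrm{MC}^2$: A two-phase algorithm for leveraged matrix completion. arXiv:1609.01795, 2016.
\bibitem{HH} K.~Hamm and L.~Huang. Stability of sampling for CUR decompositions. \emph{Found. Data Sci.}, 2, 2020.
\bibitem{Har1} E.~Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.
\bibitem{Har2} E.~Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139, 2026.
\bibitem{Harris} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56, 1960.
\bibitem{KTT} F.~J. Kir\'aly, L.~Theran, and R.~Tomioka. The algebraic combinatorial approach for low-rank matrix completion. \emph{J. Mach. Learn. Res.}, 16, 2015.
\bibitem{KS} A.~Krishnamurthy and A.~Singh. On the power of adaptivity in matrix completion and approximation. arXiv:1407.3619, 2014.
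\bibitem{NI} H.~Nagamochi and T.~Ibaraki. A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. \emph{Algorithmica}, 7, 1992.
\bibitem{PBN} D.~L. Pimentel-Alarc\'on, N.~Boston, and R.~D. Nowak. A characterization of deterministic sampling patterns for low-rank matrix completion. arXiv:1503.02596, 2015.
\bibitem{RP} I.~Ramazanli and B.~P\'oczos. Optimal exact matrix completion under new parametrization. arXiv:2002.02431, 2020.
\bibitem{RBG} L.~R\'onyai, L.~Babai, and M.~K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. \emph{J. Amer. Math. Soc.}, 14, 2001.
\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{Yan} H.~Yan, Y.~Cao, Y.~Tong, Q.~Zhang, C.~Lu, X.~Hu, and B.~Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
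\end{thebibliography}

\end{document}
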